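\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\renewcommand{\Pr}{\operatorname{\mathbb P}}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{Learning beyond Linear Models\\ under Missing or Corrupted Coordinates}
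\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study supervised learning with $d$ Gaussian covariates when an adversary erases or replaces an $\eta$-fraction of the entries of every coordinate. For linear regression, estimation is known to be possible up to $\eta=\Theta(1/\sqrt d)$. We characterize all rotation-invariant classes of bounded functions that can be learned at this corruption rate: they are the classes whose members are determined by their low-degree Hermite coefficients.

The characterization rests on two results that make no structural assumption on the labels. First, with $\alpha=\eta\sqrt d$, the optimal Euclidean error in estimating all Hermite coefficients of degree at most $k$ is $\Theta_k(\alpha\log^{k/2}(1/\alpha))$. Second, after a suitable rotation, erasures make any two functions with nearly equal low-degree coefficients indistinguishable. We also determine the optimal error for polynomial regression of any fixed degree and for concepts of bounded Gaussian surface area. Our general estimators are not computationally efficient. For multi-index models we give a polynomial-time algorithm with nearly optimal dependence on $\alpha$. All upper bounds hold for replaced data and all lower bounds hold for erased data.
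\end{abstract}

\section{Introduction}

We study learning from a table of examples in which a small fraction of every column is missing or wrong. When this fraction exceeds $1/d$, every row may be affected, and methods that discard outlying examples no longer apply.

\paragraph{Linear models} Diakonikolas, Diakonikolas, Kane, Lee and Pittas \cite{DDKLP25} determined the optimal error of Gaussian linear regression in this setting. They showed that nontrivial estimation is possible until the corrupted fraction reaches $\Theta(1/\sqrt d)$, and that erasures are as harmful as replacements. They noted that this threshold has no evident explanation, and they asked what happens with nonlinear activations.

\paragraph{Nonlinear models} When whole examples are corrupted, there is a broad theory of robust nonlinear learning \cite{DKS18,KSTV25}. One of its basic primitives is the estimation of \emph{Chow parameters}, the correlations between the label and the low-degree polynomials \cite{DKS18}. Our goal is a corresponding theory for corrupted coordinates. Further related work is discussed in Appendix~\ref{app:related}.

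\begin{definition}[Gaussian examples]
A clean example is a pair $(X,y)$ with $X\sim\cN(0,I_d)$ and $y\in\R$. Its regression function is $f(x)=\E[y\mid X=x]$. For $f:\R^d\to[-1,1]$, we write $P_f$ for the law of the example that has $y\in\{\pm1\}$ and regression function $f$.
\end{definition}

\begin{definition}[Coordinate-wise erasure and replacement \cite{LPRT21,DDKLP25}]
An adversary is shown $n$ independent clean examples, arranged as an $n\times(d+1)$ table, and selects at most $\eta n$ entries in each column. Under \emph{erasures}, the selected entries become $\perp$. Under \emph{replacements}, they become arbitrary numbers, and the learner is not told which entries were selected. Throughout, $\eta>0$ is known and
\[
\alpha:=\eta\sqrt d .
\]
\end{definition}

\begin{definition}[Optimal error]
The optimal error of a problem is the infimum of all $\eps$ for which some estimator, for every sufficiently large $n$, has error at most $\eps$ with probability at least $0.9$, for every target and every adversary.
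\end{definition}

Erased entries can be filled with zeros, so erasures are the weaker model. Each upper bound below is proved for replacements and each lower bound for erasures.

For linear functions, the threshold $1/\sqrt d$ is reached by estimating each of the $d$ coefficients to accuracy $O(\eta)$. At degree $k$ there are about $d^k$ coefficients, and the same method gives error $\eta d^{k/2}$. Treating every affected row as an outlier gives error about $\eta d$. For $k\ge2$, both bounds are trivial once $\eta\ge 1/d$. This leads to our first question:
\begin{center}
\emph{Which classes of functions can be learned when $\eta$ is of order $1/\sqrt d$?}
\end{center}
For the classes that can be learned, we also ask:
\begin{center}
\emph{What is the optimal error, and can it be approached in polynomial time?}
\end{center}

\subsection{Our Results}

We write $\|f\|$ for the $L^2$ norm under $\cN(0,I_d)$, $f^{=D}$ for the part of $f$ of Hermite degree $D$, and $f^{\le k}=\sum_{D\le k}f^{=D}$. Estimating $f^{\le k}$ in this norm is the same as estimating the vector of degree-$k$ Chow parameters in Euclidean norm. Our first result shows that the dimension enters this problem only through $\eta\sqrt d$, whatever the degree.

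\begin{theorem}[Chow parameters]\label{thm:chow}
Let $k\ge1$ and $\alpha\le1/2$. Over all distributions of clean examples with $y\in[-1,1]$, the optimal error in estimating $f^{\le k}$ is
\[
\Theta_k\big(\alpha\log^{k/2}(1/\alpha)\big).
\]
The upper bound needs $O_k(d^k/\alpha^2)$ examples.
\end{theorem}

With an $\eps$-fraction of entirely corrupted examples, the algorithm of \cite{DKS18} has error $O_k(\eps\log^{k/2}(1/\eps))$. For low-degree information, then, coordinate-wise corruption at rate $\eta$ has the effect of ordinary corruption at rate $\eta\sqrt d$.

Our main theorem says that, in the worst orientation, nothing other than low-degree information is left. A class $\cC$ is \emph{rotation-invariant} if $f\circ U\in\cC$ for every $f\in\cC$ and every orthogonal matrix $U$. Define
\[
\|h\|_{-1}^2=\sum_{D\ge1}\frac{\|h^{=D}\|^2}{D},\qquad
\|h\|_*=\sqrt d\,|\E h|+\|h\|_{-1},
\]
and
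\[
\omega_\cC(\delta)=\sup\{\|f-g\|:\ f,g\in\cC,\ \|f-g\|_*\le\delta\}.
\]
The mean has its own weight because it can be read from the label column to accuracy $O(\eta)$.

\begin{theorem}[Error bounds for every class]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\cC$ be a rotation-invariant class of functions $\R^d\to[-1,1]$, and consider estimating $f\in\cC$ in $L^2$ from examples drawn from $P_f$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\alpha\le1/2$, error $\omega_\cC\big(C/\sqrt{\log(1/\alpha)}\big)$ is achievable with $(2d)^{O(\log(1/\alpha))}$ examples.
\item If $\eta\ge C\log(2d)/d$, the optimal error is at least $\frac12\,\omega_\cC(\alpha/C)$.
\end{enumerate}
\end{theorem}

The arguments of $\omega_\cC$ in both parts depend only on $\alpha$ and tend to zero with it. This answers the first question.

\begin{corollary}[Characterization]\label{cor:char}
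For a sequence of rotation-invariant classes $\cC_d$ of functions $\R^d\to[-1,1]$, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every $\eps>0$ there is $\alpha>0$ such that, for all large $d$, the class $\cC_d$ can be learned to error $\eps$ under erasures at rate $\alpha/\sqrt d$.
\item The same holds under replacements, with $d^{O_\eps(1)}$ examples.
\item For every $\eps>0$ there are $k$ and $\delta>0$ such that, for all large $d$, any $f,g\in\cC_d$ with $|\E f-\E g|\le\delta/\sqrt d$ and $\|(f-g)^{\le k}\|\le\delta$ satisfy $\|f-g\|\le\eps$.
\end{enumerate}
\end{corollary}

For two standard classes we determine the error up to constant factors.

\begin{theorem}[Optimal rates]\label{thm:rates}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item (Polynomial regression) Let $y=p(X)+\xi$, where $p$ has degree at most $k\ge1$, $\|p\|\le b$, the noise $\xi\sim\cN(0,\sigma^2)$ is independent of $X$, and $b,\sigma$ are known. For $5/d\le\eta\le1$, the optimal $L^2$ error is $\Theta_k(\min\{b,\ \alpha(b+\sigma)\})$. The upper bound needs $O_k(d^k/\alpha^2)$ examples.
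\item (Bounded surface area) Let $y=f(X)$, where $f:\R^d\to\{\pm1\}$ has Gaussian surface area at most $\Gamma$, and $\Gamma\ge1$. For $8/d\le\eta\le1/(2\sqrt d)$, the optimal misclassification error is $\Theta\big(\min\{1,\ \Gamma/\sqrt{\log(1/\alpha)}\}\big)$.
\end{enumerate}
\end{theorem}

The estimators behind these results are not computationally efficient. We obtain an efficient algorithm when the label depends on a few unknown directions, through an arbitrary unknown link.

\begin{theorem}[Efficient algorithm for multi-index models]\label{thm:alg}
Fix $k\ge1$ and $\delta\in(0,1)$, and let $\alpha\le1/2$. Suppose that $y\in[-1,1]$ and that $f(x)$ depends only on the projection of $x$ onto an unknown subspace of dimension at most $r$. There is an algorithm that, given $r$ and $\mathrm{poly}(d/\alpha)$ examples subject to replacements, runs in time $\mathrm{poly}(d/\alpha)$ and with probability at least $0.9$ outputs a polynomial $\hat p$ with
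\[
\|\hat p-f^{\le k}\|=O_{k,\delta}\big(r^{k/2}\alpha^{1-\delta}\big).
\]
Error $\Omega(\alpha)$ is unavoidable, even for $r=k=1$.
\end{theorem}

We close this subsection with some consequences.

\paragraph{The Threshold $1/\sqrt d$} Any two $[-1,1]$-valued functions with equal means satisfy $\|f-g\|_*\le2$. By Theorem~\ref{thm:main}(b), once $\eta\sqrt d$ exceeds an absolute constant, the error is at least half the distance between any two members of the class with the same mean. At a small constant times $1/\sqrt d$, every class of bounded surface area can be learned. This includes polynomial threshold functions of fixed degree \cite{Kan11} and Boolean functions of a fixed number of halfspaces. For the latter, Theorem~\ref{thm:alg} and Fact~\ref{fact:kos} show that $\sign(\hat p)$ reaches any fixed accuracy in polynomial time. The threshold found in \cite{DDKLP25} is therefore shared by all of these classes.

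\paragraph{Degree versus Surface Area} The rate in Theorem~\ref{thm:rates}(a) is the rate of linear regression, so the degree affects only the constant. Part (b) is different: the tolerable corruption rate decreases as $e^{-\Theta(\Gamma^2)}/\sqrt d$, until it reaches the order $1/d$. This also shows that the argument of $\omega_\cC$ in Theorem~\ref{thm:main}(a) cannot be made $o(1/\sqrt{\log(1/\alpha)})$. Indeed, for this class $\omega_\cC(\delta)^2\le k\delta^2+O(\Gamma/\sqrt k)$ for every $k$, so $\omega_\cC(\delta)\to0$ whenever $\Gamma\delta\to0$.

\paragraph{Missing versus Replaced Data} For all the problems above, knowing where the corruptions are changes neither the set of learnable classes nor the order of the optimal rates we determine.

\subsection{Overview of Techniques}

\paragraph{Replacing polynomials by stable statistics} Suppose that changing coordinate $j$ alters a function $F$ by at most $w_j$. Then the adversary can move the empirical mean of $F$ by at most $\eta\sum_jw_j$. A unit-norm polynomial of degree $k$ has \emph{typical} differences that sum to $O(\sqrt{kd})$. This alone is of no use, because the adversary may change about $\sqrt d$ coordinates of every example, and after a few changes the point need no longer be typical. We show that the polynomial is close in $L^2$ to a function whose differences are small \emph{everywhere}. A minimum-distance estimator built on these surrogates gives the upper bounds in Theorems~\ref{thm:chow}, \ref{thm:main} and~\ref{thm:rates}.

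\paragraph{Couplings without Gaussian conditionals} As in \cite{LPRT21,DDKLP25}, our lower bounds come from couplings in which each coordinate rarely disagrees. The couplings of \cite{DDKLP25} use the fact that $X$ is Gaussian given $y$, which fails for general labels. We instead write $f-g$ as a constant plus functions $h_1,\dots,h_d$, where $h_j$ has mean zero along coordinate $j$. By duality, this gives a coupling whose disagreement probabilities are controlled by the norms of the $h_j$. To choose the $h_j$, we share each Hermite term among its variables in proportion to their degrees. In a suitable basis, a term of degree $D\le d$ is spread over about $D$ variables and all coordinates carry a similar load. The cost of such a term is then about $1/\sqrt{Dd}$ per coordinate, which accounts for both the threshold and the norm $\|\cdot\|_{-1}$.

\paragraph{Repairing the data} Our efficient algorithm edits the examples, since it cannot afford to discard them. A convex program makes a small $\ell_1$ change to each column so that the data have certifiably bounded moments. We show that every such repair has nearly correct Chow tensors in a weak norm. The multi-index structure then upgrades this to Frobenius norm.

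\subsection{Preliminaries}

We write $a\lesssim b$ for $a=O(b)$, $\langle f,g\rangle=\E[fg]$, $|v|$ for the Euclidean norm of a vector, and $\clip_\tau$ for truncation to $[-\tau,\tau]$. Logarithms are natural. The monic Hermite polynomial of degree $\ell$ is $\He_\ell$, and $\hat g(a)$ is the coefficient of $g$ on $\prod_j\He_{a_j}(x_j)/\sqrt{a_j!}$. The operator $E_j$ averages over coordinate $j$, and $L_j=I-E_j$. If $q$ has degree at most $k$, then so does $L_jq$, and $\sum_j\|L_jq\|^2\le k\|q\|^2$.

A \emph{grid} is the partition of $\R^d$ induced by a partition of $\R$ into finitely many intervals. We write $\bar f$ for the conditional expectation of $f$ given the grid cell. The map $f\mapsto\bar f$ commutes with each $E_j$, and $\bar f\to f$ in $L^2$ along a sequence of finer and finer grids.

\begin{fact}[Hypercontractivity; see \cite{OD14}]\label{fact:hyper}
If $q$ is a polynomial of degree at most $k$ in independent standard Gaussians or uniform signs, then $(\E|q|^m)^{1/m}\le(m-1)^{k/2}(\E|q|^2)^{1/2}$ for $m\ge2$. By Minkowski's inequality, the same holds for coefficients in a Hilbert space.
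\end{fact}

\begin{fact}[\cite{KOS08}]\label{fact:kos}
If $f:\R^d\to\{\pm1\}$ has Gaussian surface area at most $\Gamma$, then $\|f-f^{\le k}\|^2\lesssim\Gamma/\sqrt k$ for all $k\ge1$.
\end{fact}

\begin{fact}[{\cite[Theorem 1.5(a)--(c) and Lemma 3.1]{DDKLP25}}]\label{fact:source}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\eta\ge5/d$ and $y=\beta^\top X+\xi$ with $|\beta|=b$ and $\xi\sim\cN(0,\sigma^2)$, the optimal error in estimating $\beta$ under erasures is $\Omega(\min\{b,\alpha(b+\sigma)\})$.
\item The laws of $\cN(0,I_\ell)$ conditioned on coordinate sum $s$ and on coordinate sum $s'$ have a coupling in which the expected number of disagreeing coordinates is at most $1+|s-s'|$.
\end{enumerate}
\end{fact}

\section{Warm-up: Coupling via Counts and the Lower Bound in Theorem~\ref{thm:chow}}

Call two laws of examples \emph{$\rho$-close} if they have a coupling in which each of the $d+1$ coordinates disagrees with probability at most $\rho$. We use the following form of the reduction in \cite{LPRT21,DDKLP25}.

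\begin{lemma}\label{lem:test}
If two laws are $(\eta/2)$-close, then the optimal error under erasures is at least half the distance between their targets.
\end{lemma}

\begin{proof}
Draw $n$ independent pairs from the coupling, which gives two tables. An adversary who sees either table can sample the other from its conditional law. If every column has at most $\eta n$ disagreements, the adversary erases them; otherwise it does nothing. By the Chernoff bound, the two resulting tables are equal with probability at least $1-(d+1)e^{-\eta n/6}$. On this event, no output is within less than half the distance of both targets. For large $n$, this rules out success with probability $0.9$ under both laws.
\end{proof}

\paragraph{Proof of the Lower Bound in Theorem~\ref{thm:chow}} The adversary may use less than its budget, so we may assume that $\alpha$ is small in terms of $k$. Let $Z\sim\cN(0,1)$ and choose $t$ with $\Pr[Z>t]=\alpha$. Put $B_j=\mathbf 1(X_j>t)$ and $N=\sum_jB_j$.

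The variable $W=N-d\alpha$ has variance $\nu=d\alpha(1-\alpha)$ and fourth moment at most $3\nu^2+\nu$. H\"older's inequality gives
\[
\E|W|\ge\frac{\nu}{\sqrt{3\nu+1}}\ge\frac12\min\{\nu,\sqrt\nu\}\ge\frac{\alpha\sqrt d}{4}=\frac{\eta d}{4}.
\]
The function $\frac12(\sign W-\E\sign W)$ has covariance $\frac12\E|W|$ with $N$. Scaling it down, we obtain a nondecreasing function $f$ of $N$ with $|f|\le1$, $\E f=0$ and $\E[fN]=\eta d/8$.

We show that $P_f$ and $P_{-f}$ are $(\eta/4)$-close. Under both laws $y$ is uniform, and we use the same label in both. It remains to couple the two laws of $X$ with densities $1+f$ and $1-f$ relative to the Gaussian. Since $f$ is nondecreasing with mean zero, $N$ is stochastically larger under the first law. We can therefore draw counts $N^+\ge N^-$ with $\E[N^+-N^-]=\eta d/4$. Given its count, each law has a uniformly random set of coordinates above $t$, with independent values conditioned on the appropriate side of $t$. Take the two sets to be the first $N^+$ and the first $N^-$ elements of one random permutation, and use common values wherever the sets agree. Each coordinate then disagrees with probability $\eta/4$.

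Finally, let $q=\sum_j\He_k(x_j)/\sqrt{k!\,d}$, which has norm one, and let $\kappa=\E[\He_k(Z)\mid Z>t]/\sqrt{k!}$. For small $\alpha$ we have $\kappa=\Omega_k(t^k)=\Omega_k(\log^{k/2}(1/\alpha))$. Since $\E[q\mid B_1,\dots,B_d]=\kappa W/((1-\alpha)\sqrt d)$,
\[
\|f^{\le k}\|\ge\langle f,q\rangle\ge\kappa\alpha/8 .
\]
Lemma~\ref{lem:test} completes the proof. \qed

\section{Stable Surrogates and the Upper Bound in Theorem~\ref{thm:chow}}

A function $F$ \emph{has differences} $(w_1,\dots,w_d)$ if $|F(x)-F(x')|\le w_j$ whenever $x$ and $x'$ differ only in coordinate $j$.

\begin{lemma}[Surrogates for polynomials]\label{lem:surrogate}
Let $q$ have degree at most $k$ and norm one. Let $m\ge2$ be an integer, let $\tau>0$, and put $\theta=(2m)^{km/2}\tau^{1-m}$. There is a Borel function $F_q:\R^d\to[-\tau,\tau]$ with differences $(w_j)$ such that
\[
\sum_jw_j\le2\tau\sqrt{kd}\qquad\text{and}\qquad\|F_q-q\|\le3\sqrt k\,\theta .
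\]
\end{lemma}

The proof uses the fact that enforcing the constraint in one coordinate does not damage the others. This idea comes from Lipschitz testing \cite{JR13,BRY14}. We need it in an $L^2$ form, analogous to the directed Poincar\'e inequality of Ferreira Pinto \cite{Fer24} for monotone functions, and we include a proof.

\begin{claim}\label{cl:project}
On a finite product probability space, let $K_j$ be the set of functions that change by at most $w_j\ge0$ when coordinate $j$ changes. Then every $f$ satisfies $\dist(f,\bigcap_jK_j)^2\le\sum_j\dist(f,K_j)^2$, where distances are in $L^2$.
\end{claim}

\begin{proof}
Let $\Pi_j$ be the nearest-point projection onto the closed convex set $K_j$. It acts on every line in direction $j$ by the same map $\Pi$, the projection onto the univariate functions of oscillation at most $w_j$.

The map $\Pi$ is monotone. To see this, let $u\le v$, $a=\Pi u$, $b=\Pi v$ and $e=(a-b)_+$. Both $\min(a,b)=a-e$ and $\max(a,b)=b+e$ have oscillation at most $w_j$. Optimality of $a$ and $b$ gives $\langle u-a,-e\rangle\le0$ and $\langle v-b,e\rangle\le0$. Adding these gives $\langle v-u,e\rangle+\|e\|^2\le0$, so $e=0$.

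Since $\Pi$ also commutes with adding constants, $\|\Pi u-\Pi v\|_\infty\le\|u-v\|_\infty$ for all $u,v$ (cf.\ \cite{CT80}). Applying this to two parallel lines that differ in coordinate $i$ shows that $\Pi_jK_i\subseteq K_i$. Projections are nonexpansive in $L^2$, so for every $g$,
\[
\dist(\Pi_jg,K_i)\le\|\Pi_jg-\Pi_j\Pi_ig\|\le\dist(g,K_i).
\]
The function $\frac12\dist(\cdot,K_i)^2$ is convex with gradient $g-\Pi_ig$ at $g$. Its value at $\Pi_jg$ is at most its value at $g$, and therefore
\[
\langle g-\Pi_ig,\ g-\Pi_jg\rangle\ge0\qquad\text{for all }i,j .
\]

Let $\Psi(g)=(\sum_j\dist(g,K_j)^2)^{1/2}$. Wherever $\Psi(g)>0$, its gradient is $\sum_j(g-\Pi_jg)/\Psi(g)$, which has norm at least one by the last display. Fix $\lambda\in(0,1)$ and let $g$ minimize $\Psi(g)+\lambda\|g-f\|$. If $\Psi(g)>0$, a short step along $-\nabla\Psi(g)$ would decrease this objective. Hence $g\in\bigcap_jK_j$, and comparing with the value at $f$ gives $\lambda\|g-f\|\le\Psi(f)$. Now let $\lambda\to1$.
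\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
If $u\ne0$ has degree at most $k$, then Fact~\ref{fact:hyper} gives
\begin{equation}\label{eq:tail}
\E\big(|u|-\tau\|u\|\big)_+^2\le\frac{\E u^{2m}}{(\tau\|u\|)^{2m-2}}\le\theta^2\|u\|^2 .
\end{equation}
Let $s_j=\|L_jq\|$ and $w_j=2\tau s_j$. Then $\sum_js_j^2\le k$, so $\sum_jw_j\le2\tau\sqrt{kd}$.

Choose a grid with $\|\bar q-q\|\le\theta$, and work in the finite product space of its cells. The function $E_j\bar q+\clip_{\tau s_j}(L_j\bar q)$ belongs to $K_j$. Since $L_j\bar q$ is a conditional expectation of $L_jq$, Jensen's inequality and \eqref{eq:tail} give $\dist(\bar q,K_j)\le\theta s_j$. By Claim~\ref{cl:project}, some function $F$ that is constant on cells and has differences $(w_j)$ satisfies $\|F-\bar q\|\le\sqrt k\,\theta$.

Let $F_q=\clip_\tau F$, which also has differences $(w_j)$. Using \eqref{eq:tail} with $u=q$,
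\[
\|F_q-q\|\le\|F-q\|+\|\clip_\tau q-q\|\le(\sqrt k+2)\theta. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:estimate}
Let $y\in[-1,1]$, let $m,\tau,\theta$ be as in Lemma~\ref{lem:surrogate}, and let $d_k=\binom{d+k}{k}$. For a large absolute constant $C$ and any $n\ge Cd_k/\alpha^2$, there is an estimator $\hat p$ that under replacements satisfies $\|\hat p-f^{\le k}\|\lesssim\sqrt k(\tau\alpha+\theta)$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Let $Q$ be a $\frac12$-net of the unit sphere of polynomials of degree at most $k$, with $|Q|\le5^{d_k}$. Clip the observed labels to $[-1,1]$. For $q\in Q$, let $a_q$ be the average of $yF_q(X)$ over the observed table.

The adversary changes $a_q$ by at most $\eta(2\tau+\sum_jw_j)\le4\sqrt k\,\tau\alpha$. By Hoeffding's inequality and a union bound, with probability $0.99$ every clean average is within $\tau\alpha$ of $\langle f,F_q\rangle$. Also $|\langle f,F_q-q\rangle|\le3\sqrt k\,\theta$. Hence
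\[
|a_q-\langle f^{\le k},q\rangle|\le\eps:=5\sqrt k(\tau\alpha+\theta)\qquad\text{for all }q\in Q .
\]
Let $\hat p$ minimize $\max_{q\in Q}|a_q-\langle\hat p,q\rangle|$ among polynomials of degree at most $k$. Then $|\langle\hat p-f^{\le k},q\rangle|\le2\eps$ on the net, so $\|\hat p-f^{\le k}\|\le4\eps$.
\end{proof}

\paragraph{Proof of the Upper Bound in Theorem~\ref{thm:chow}} Take $m=1+\lceil\log(1/\alpha)\rceil$ and $\tau=e(2m)^{k/2}$. Then $\theta=\tau e^{-m}\le\tau\alpha$, and Lemma~\ref{lem:estimate} gives the result. \qed

\medskip
We also need a version in which the degree grows. Taking $m=2$ and $\tau=2^k/\sqrt\alpha$ gives error $O(\sqrt k\,2^k\sqrt\alpha)$. In particular, for $\alpha\le1/2$ and with $(2d)^{O(\log(1/\alpha))}$ examples,
\begin{equation}\label{eq:growing}
\|\hat p-f^{\le k}\|\lesssim\alpha^{1/4}\qquad\text{for }k=\big\lceil\tfrac14\log(1/\alpha)\big\rceil .
\end{equation}

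\section{General Coupling Construction and Proof of Theorem~\ref{thm:main}}

The next lemma takes the place of the hybrid argument of \cite{DDKLP25}.

\begin{lemma}[Couplings from decompositions]\label{lem:flux}
Let $f,g:\R^d\to[-1,1]$ and $h=f-g$. Suppose that $h=\E h+\sum_{j=1}^dh_j$ with $E_jh_j=0$ for each $j$. Then $P_f$ and $P_g$ are $\rho$-close, where
\[
\rho=\tfrac12\max\{|\E h|,\ \|h_1\|,\dots,\|h_d\|\}.
\]
\end{lemma}

\begin{proof}
Fix a grid, and first record only the label and the cell of $X$. The functions $\bar h_j$ decompose $\bar h$ in the same way, and their norms are no larger. Index the label by $0$. The minimax theorem and Kantorovich duality on a finite set give
\[
\min_{\text{couplings}}\ \max_{0\le j\le d}\Pr[\text{coordinate $j$ disagrees}]
=\max_{w}\ \max_F\ \big(\E_{P_f}F-\E_{P_g}F\big).
\]
Here $w=(w_0,\dots,w_d)$ ranges over probability vectors, and $F$ ranges over functions of the label and the cell with differences $w$.

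For such an $F$, put $G(x)=\frac12(F(x,1)-F(x,-1))$. The difference of expectations equals $\langle\bar h,G\rangle$. We have $|G|\le w_0/2$. On each line in direction $j$, the function $G$ is within $w_j/2$ of a constant, while $\bar h_j$ has mean zero. Therefore
\[
\langle\bar h,G\rangle\le\frac{w_0}{2}|\E h|+\sum_{j\ge1}\frac{w_j}{2}\E|\bar h_j|\le\rho .
\]

Now lift the optimal coupling of cells to $\R^d$. Draw each coordinate from the Gaussian conditioned on its interval, using the same value on both sides when the intervals agree. This shows that $P_{\bar f}$ and $P_{\bar g}$ are $\rho$-close. As the grid is refined, these laws converge in total variation to $P_f$ and $P_g$. The couplings are tight, so a subsequence converges weakly to a coupling of $P_f$ and $P_g$. Each disagreement event is open, so its probability under the limit is at most $\rho$.
\end{proof}

\begin{lemma}[A basis that spreads the cost]\label{lem:rotate}
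For any $f,g:\R^d\to[-1,1]$ there is an orthogonal matrix $U$ such that $P_{f\circ U}$ and $P_{g\circ U}$ are $\rho$-close, where
\[
\rho\lesssim\frac{\|f-g\|_*}{\sqrt d}+\frac{\log(2d)}{d}\,\|f-g\| .
\]
\end{lemma}

\begin{proof}
Let $h=f-g$ and $v=\sum_{D\ge1}h^{=D}/D$. Its weak derivatives satisfy
\begin{equation}\label{eq:sobolev}
\sum_i\|\partial_iv\|^2=\|h\|_{-1}^2,\qquad\sum_{i,l}\|\partial_i\partial_lv\|^2\le\|h\|^2 .
\end{equation}
Given an orthonormal basis $u_1,\dots,u_d$, expand $v$ in Hermite polynomials of the variables $u_j^\top x$. Define $h_j$ by multiplying the term with multi-index $a$ by $a_j$. Then $\sum_jh_j=h-\E h$, and $h_j$ has mean zero along $u_j$. Since $a_j^2=a_j+a_j(a_j-1)$,
\[
\|h_j\|^2=\|\partial_{u_j}v\|^2+\|\partial_{u_j}^2v\|^2 .
\]
By Lemma~\ref{lem:flux}, it suffices to find a basis in which both norms on the right are $O(\|h\|_{-1}/\sqrt d+\|h\|\log(2d)/d)$ for every $j$. We then take $U$ to have columns $u_j$.

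After a preliminary rotation, we may assume that the matrix $(\langle\partial_iv,\partial_lv\rangle)_{i,l}$ is diagonal. The Hartley matrix $T_{ij}=(\cos(2\pi ij/d)+\sin(2\pi ij/d))/\sqrt d$ is orthogonal and has $T_{ij}^2\le2/d$. Draw independent uniform signs $\zeta_1,\dots,\zeta_d$, and set $u_j=(\zeta_iT_{ij})_{i\le d}$. For every choice of signs,
\[
\|\partial_{u_j}v\|^2=\sum_iT_{ij}^2\|\partial_iv\|^2\le\frac2d\|h\|_{-1}^2 .
\]
For the second derivative, write $\partial_{u_j}^2v=A_j+R_j$, where
\[
A_j=\sum_iT_{ij}^2\,\partial_i^2v,\qquad R_j=\sum_{i\ne l}\zeta_i\zeta_lT_{ij}T_{lj}\,\partial_i\partial_lv .
\]

\emph{The diagonal part.} Let $\psi$ have pure Hermite degree $D\ge2$. For a multi-index $b$ of degree $D-2$, the coefficient of $\sum_iT_{ij}^2\partial_i^2\psi$ at $b$ is
\[
\sum_iT_{ij}^2\sqrt{(b_i+1)(b_i+2)}\ \hat\psi(b+2e_i).
\]
By Cauchy--Schwarz and $\sum_i(b_i+1)\le D+d$, its square is at most $\frac4{d^2}(D+d)\sum_i(b_i+2)\hat\psi(b+2e_i)^2$. The sum over $b$ is at most $\frac4{d^2}(D+d)D\|\psi\|^2$. Apply this to $\psi=h^{=D}/D$. Different degrees give orthogonal contributions, so
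\[
\|A_j\|^2\le\frac{4\|h\|^2}{d^2}+\frac{4\|h\|_{-1}^2}{d}.
\]

\emph{The off-diagonal part.} The function $R_j$ is a polynomial of degree two in $\zeta$ with coefficients in $L^2$. By \eqref{eq:sobolev}, $\E_\zeta\|R_j\|^2\le8\|h\|^2/d^2$. Fact~\ref{fact:hyper} with $m=2+\log d$ gives
\[
\E_\zeta\max_j\|R_j\|\le\Big(\sum_j\E_\zeta\|R_j\|^m\Big)^{1/m}\lesssim\frac{\log(2d)}{d}\|h\| .
\]
Some choice of signs attains this bound.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}} For part (b), take $f,g\in\cC$ with $\|f-g\|_*\le\alpha/C$. Since $\|f-g\|\le2$ and $\eta\ge C\log(2d)/d$, the bound in Lemma~\ref{lem:rotate} is $O(\eta/C)$, which is at most $\eta/2$ for large $C$. The functions $f\circ U$ and $g\circ U$ lie in $\cC$ at distance $\|f-g\|$. Apply Lemma~\ref{lem:test} and take the supremum over $f,g$.

For part (a), take $k$ and $\hat p$ from \eqref{eq:growing}, and replace the constant term of $\hat p$ by the average of the clipped labels. With probability $0.99$ this average is within $3\eta$ of $\E f$, because $n$ is a large multiple of $d/\alpha^2=1/\eta^2$. On both good events,
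\[
\|\hat p-f\|_*\le3\alpha+O(\alpha^{1/4})+\frac1{\sqrt k}\le\delta:=\frac{C}{2\sqrt{\log(1/\alpha)}} .
\]
Output any $\hat f\in\cC$ with $\|\hat f-\hat p\|_*\le\delta$. Then $\|\hat f-f\|\le\omega_\cC(2\delta)$. \qed

\paragraph{Proof of Corollary~\ref{cor:char}} By Theorem~\ref{thm:main}, each of (i) and (ii) is equivalent to
\[
\lim_{\delta\to0}\ \limsup_{d\to\infty}\ \omega_{\cC_d}(\delta)=0 .
\]
So is (iii), because every $h$ with $\|h\|\le2$ satisfies, for all $k\ge1$,
\[
\|h^{\le k}\|\le\sqrt k\,\|h\|_*\qquad\text{and}\qquad \sqrt d\,|\E h|\le\|h\|_*\le\sqrt d\,|\E h|+\|h^{\le k}\|+\frac2{\sqrt k}. \tag*{\qed}
\]

\section{Proofs of Parts (a) and (b) of Theorem~\ref{thm:rates}}

\paragraph{Proof of Theorem~\ref{thm:rates}(a)} The class contains the linear functions of norm $b$, so the lower bound follows from Fact~\ref{fact:source}(a). The zero estimator has error at most $b$. It remains to achieve error $O_k(\alpha(b+\sigma))$. No logarithm appears here because surrogates of constant accuracy suffice.

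Let $Q$ be a $\frac18$-net of the unit sphere of polynomials of degree at most $k$, with $|Q|\le17^{d_k}$. Lemma~\ref{lem:surrogate} with $m=2$ and $\tau=24\sqrt k\,4^k$ gives surrogates with $\|F_q-q\|\le1/8$. Put
\[
M=6\cdot3^k(b+\sigma),\qquad S_q(x,y)=F_q(x)\clip_M(y),
\]
and write $\E_p$ for the expectation when the regression function is $p$.

We claim that any two candidates $p\ne p'$ satisfy
\begin{equation}\label{eq:separate}
\max_{q\in Q}|\E_pS_q-\E_{p'}S_q|\ge\tfrac12\|p-p'\| .
\end{equation}
Let $u=(p-p')/\|p-p'\|$, and choose $q\in Q$ with $\|F_q-u\|\le1/4$. We can write
\[
\clip_M(p+\xi)-\clip_M(p'+\xi)=\lambda\cdot(p-p'),\qquad\lambda=\lambda(X,\xi)\in[0,1].
\]
By Chebyshev's inequality, we may take $\lambda=1$ outside an event of probability at most $1/(18\cdot9^k)$. Since $\E u^4\le9^k$, Cauchy--Schwarz gives $\E[\lambda u^2]\ge3/4$. Hence $\E[F_q\lambda u]\ge3/4-1/4$, which proves \eqref{eq:separate}.

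The adversary changes the average of $S_q$ by at most $\eta M(2\tau+2\tau\sqrt{kd})=O_k(\alpha M)$. For $n\gtrsim d_k/\alpha^2$, Hoeffding's inequality bounds all the sampling errors by $O_k(\alpha M)$ with probability $0.99$. Output the candidate whose expectations $(\E_pS_q)_{q\in Q}$ are closest to the observed averages in the maximum norm. By \eqref{eq:separate}, its error is $O_k(\alpha M)$. \qed

\paragraph{Proof of Theorem~\ref{thm:rates}(b)} For the upper bound, take $k$ and $\hat p$ from \eqref{eq:growing}. By Fact~\ref{fact:kos},
\[
\Pr[\sign\hat p(X)\ne f(X)]\le\|\hat p-f\|^2\lesssim\sqrt\alpha+\frac{\Gamma}{\sqrt k}\lesssim\frac{\Gamma}{\sqrt{\log(1/\alpha)}} .
\]

For the lower bound, let $m=\min\{d-1,\lceil(C/\alpha)^3\rceil\}$ for a large constant $C$. Choose $m$ disjoint blocks of size $\ell=\lfloor(d-1)/m\rfloor$ among the first $d-1$ coordinates. Let $Z_i$ be the sum of block $i$ divided by $\sqrt\ell$. Define
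\[
A=\{\max_iZ_i\le t\},\qquad H=\{X_d>t'\},
\]
with thresholds chosen so that $\Pr[A]=1/2$ and $\Pr[H]=\eps:=\min\{1/2,\ c\Gamma/\sqrt{\log(2m)}\}$. Let $f$ and $g$ be the $\pm1$ indicators of $A\cap H$ and $A^c\cap H$. They disagree with probability $\eps$.

We have $\Pr[Z_i>t]\le1/m$ and $0\le t\lesssim\sqrt{\log(2m)}$. Thus the Gaussian density $\varphi$ satisfies $m\varphi(t)\lesssim\sqrt{\log(2m)}$. Both functions have surface area at most $\eps m\varphi(t)+\varphi(t')$, which is at most $\Gamma$ for a small constant $c$.

Next we couple the Gaussian conditioned on $A^c$ with the Gaussian conditioned on $A$. Start from $Z$ conditioned on $A^c$, and redraw every $Z_i>t$ from the Gaussian conditioned on $(-\infty,t]$. The result $Z'$ has the law of $Z$ conditioned on $A$. Each block is redrawn with probability at most $2/m$, and in that case $|Z_i-Z_i'|$ has mean $O(\sqrt{\log(2m)})$. Within a redrawn block, apply Fact~\ref{fact:source}(b) followed by a common random permutation. Use common values everywhere else. Each coordinate then disagrees with probability at most
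\[
\frac2m\min\Big\{1,\ O\Big(\sqrt{\log(2m)/\ell}\Big)\Big\}.
\]
If $m=d-1$, this is at most $4/d\le\eta/2$. Otherwise it is $O(\sqrt{\log(2m)/(md)})=O(m^{-1/3}/\sqrt d)=O(\eta/C)$, which is again at most $\eta/2$.

To couple $P_f$ with $P_g$, draw a common $X_d$. Outside $H$, set $X'=X$. On $H$, assign the two sides of the coupling above to $X$ and $X'$ in random order. Both vectors are standard Gaussian, and $f(X)=g(X')$ always. Since $\log(2m)\lesssim\log(1/\alpha)$, Lemma~\ref{lem:test} completes the proof. \qed

\section{Repairing the Data: Proof of Theorem~\ref{thm:alg}}

For the lower bound, apply Lemmas~\ref{lem:rotate} and~\ref{lem:test} to $f=c\alpha\sign(x_1)$ and $g=-f$, with a small constant $c$. The rest of this section gives the algorithm. Implicit constants may depend on $k$ and $\delta$.

Let $H_\ell(x)$ be the symmetric tensor with $\langle H_\ell(x),v^{\otimes\ell}\rangle=\He_\ell(v^\top x)$ for unit $v$, and let $G=\E[yH_\ell(X)]$. Then $f^{=\ell}=\langle G,H_\ell\rangle/\ell!$, and $\|\langle A,H_\ell\rangle\|=\sqrt{\ell!}\,\|A\|_F$ for symmetric $A$. The constant term of $f$ is estimated by the average clipped label. It therefore suffices to estimate $G$ in Frobenius norm for each $1\le\ell\le k$. By assumption, $G\in W^{\otimes\ell}$ for a subspace $W$ of dimension at most $r$.

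\paragraph{Pseudo-expectations} Let $K=\lceil1/\delta\rceil$ and $m=2kK$. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $m$ in $v\in\R^d$ such that $\pE1=1$, $\pE g^2\ge0$ and $\pE[(|v|^2-1)g]=0$ whenever the degrees permit. It obeys the Cauchy--Schwarz inequality, and it assigns every monomial a value in $[-1,1]$. One can optimize over pseudo-expectations in time $d^{O(m)}$ by semidefinite programming. Their use for certifying moment bounds follows \cite{HL18,KSS18}.

Let $a,b$ be linear forms in $v$, and let $g$ be a polynomial in $(a,b)$ of degree at most $k$ with coefficients $O(1)$. Then
\begin{equation}\label{eq:pseudo}
\pE g^2\lesssim R^{1/K},\qquad\text{where }R=1+\pE a^m+\pE b^m .
\end{equation}
Indeed, put $\lambda=R^{1/m}$. For $i+j\le k$, the polynomial $1+(a/\lambda)^m+(b/\lambda)^m-(a/\lambda)^{2i}(b/\lambda)^{2j}$ is a sum of squares, by Hurwitz's proof of the AM--GM inequality. Hence $\pE a^{2i}b^{2j}\le2\lambda^{2k}=2R^{1/K}$, and \eqref{eq:pseudo} follows from Cauchy--Schwarz.

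Let $\cK$ be the convex hull of the tensors $\pm\pE v^{\otimes\ell}$ over all pseudo-expectations.

\paragraph{The repair step} Let $B=2\sqrt{\log(1/\alpha)}$. Let $x_i$ and $\tilde x_i$ be the clean and observed covariates, with every entry clipped to $[-B,B]$. Let $y_i$ be the clean label, and let $\tilde y_i$ be the observed label clipped to $[-1,1]$. The algorithm finds $z_1,\dots,z_n\in\R^d$ that solve
\begin{equation}\label{eq:program}
\text{minimize}\quad M(z):=\sup_{\pE}\ \avg_i\pE(v^\top z_i)^m\qquad
\text{subject to}\quad\avg_i|z_{ij}-\tilde x_{ij}|\le2B\eta\ \text{ for all }j .
\end{equation}
The Hessian of $z\mapsto\pE(v^\top z)^m$ is $m(m-1)\pE[(v^\top z)^{m-2}vv^\top]$, which is positive semidefinite. The program is therefore convex, and the ellipsoid method solves it to additive error one in polynomial time. Put $\hat G=\avg_i\tilde y_iH_\ell(z_i)$.

\begin{lemma}\label{lem:weak}
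For a suitable $n=\mathrm{poly}(d/\alpha)$, with probability at least $0.99$, we have $\sup_{T\in\cK}\langle\hat G-G,T\rangle\lesssim\alpha^{1-\delta}$ for every $1\le\ell\le k$.
\end{lemma}

\begin{proof}
Let $x=\clip_B(X)$, applied entrywise. By Hoeffding's inequality, we may assume that every entry of $\avg_ix_i^{\otimes m}$ and of $\avg_iy_iH_\ell(x_i)$ is within $\alpha d^{-m}$ of its expectation. The polynomial $\E(v^\top X)^m-\E(v^\top x)^m$ is a nonnegative combination of squared monomials, and $\E(v^\top X)^m=(m-1)!!\,|v|^m$. It follows that $M(x_1,\dots,x_n)=O(1)$. The clean points are feasible for \eqref{eq:program}, so $M(z)=O(1)$ as well. The differences $\Delta_i=z_i-x_i$ satisfy $\avg_i|\Delta_{ij}|\le4B\eta$ for all $j$.

Fix a pseudo-expectation. Let $R_i=1+\pE(v^\top z_i)^m+\pE(v^\top x_i)^m$, so that $\avg_iR_i=O(1)$. Put $\eps=(B\alpha)^{1-1/(2K)}$, which is $O(\alpha^{1-\delta})$. For weights $s_i\in[0,1]$ with $\avg_is_i\le4B\alpha$, H\"older's inequality gives
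\begin{equation}\label{eq:holder}
\avg_is_iR_i^{1/(2K)}\lesssim\eps,\qquad\avg_is_iR_i^{1/K}\lesssim(B\alpha)^{1-1/K}.
\end{equation}
We pass from $\avg_i\tilde y_i\,\pE\He_\ell(v^\top z_i)$ to $\E[y\,\pE\He_\ell(v^\top X)]$ in four steps, each of which costs $O(\eps)$.

\emph{Labels.} By \eqref{eq:pseudo}, both $|\pE\He_\ell(v^\top z_i)|$ and $|\pE\He_\ell(v^\top x_i)|$ are $O(R_i^{1/(2K)})$. At most an $\eta$-fraction of the labels is wrong. By \eqref{eq:holder}, replacing $\tilde y_i$ by $y_i$ costs $O(\eps)$.

\emph{Heavy rows.} Call row $i$ heavy if $\sum_j|\Delta_{ij}|>\sqrt d$, and light otherwise. By Markov's inequality, at most a $4B\alpha$-fraction of the rows is heavy. As with the labels, replacing $z_i$ by $x_i$ in these rows costs $O(\eps)$.

\emph{Light rows.} Write $\He_\ell(v^\top z_i)-\He_\ell(v^\top x_i)=(v^\top\Delta_i)g_i$, where $g_i$ is a polynomial in $(v^\top z_i,v^\top x_i)$ to which \eqref{eq:pseudo} applies. Let $\chi_i$ indicate that row $i$ is light, and let $A_j=\avg_i\chi_iy_i\Delta_{ij}g_i$. Replacing $z_i$ by $x_i$ in the light rows costs
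\[
\Big|\sum_j\pE[v_jA_j]\Big|\le\Big(\sum_j\pE A_j^2\Big)^{1/2}.
\]
By Cauchy--Schwarz, $\pE A_j^2\le(\avg_i|\Delta_{ij}|)\,(\avg_i\chi_i|\Delta_{ij}|\,\pE g_i^2)$. Sum over $j$, and apply \eqref{eq:holder} with $s_i=\chi_i\sum_j|\Delta_{ij}|/\sqrt d$. This gives
\[
\sum_j\pE A_j^2\lesssim B\eta\sqrt d\ \avg_is_iR_i^{1/K}\lesssim(B\alpha)^{2-1/K}=\eps^2 .
\]

\emph{Sampling and clipping.} Replacing the average over clean examples by its expectation costs at most $\alpha$. The vector $X-x$ has independent centered coordinates, each of variance at most $e^{-B^2/2}=\alpha^2$. Hence $\E\pE(v^\top(X-x))^2\le\alpha^2$. Factor the difference of Hermite polynomials as above. By Cauchy--Schwarz and \eqref{eq:pseudo}, replacing $x$ by $X$ costs $O(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that we are given $\hat G$ and $\eps>0$ with $\sup_{T\in\cK}\langle\hat G-G,T\rangle\le\eps$. Then a symmetric tensor within Frobenius distance $O(r^{\ell/2}\eps)$ of $G$ can be computed in time $\mathrm{poly}(d,1/\eps)$.
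\end{lemma}

\begin{proof}
The set $\cK$ contains $\pm v^{\otimes\ell}$ whenever $|v|\le1$. By polarization, the symmetrized product of $\ell$ unit vectors lies in $(\ell^\ell/\ell!)\cK$. Expanding in an orthonormal basis shows that a symmetric tensor $A$ supported on a subspace of dimension at most $2r$ lies in $C_0\|A\|_F\,\cK$, where $C_0=e^\ell(2r)^{\ell/2}$.

We maintain a symmetric tensor $G_t$, supported on a subspace of dimension at most $r$, and a number $\rho_t\ge\|G-G_t\|_F$. Start with $G_0=0$ and $\rho_0=\sqrt{\ell!}$. In round $t$, let $A$ be the Frobenius projection of $\hat G-G_t$ onto $C_0\rho_t\cK$, which is a semidefinite program. This set contains $A^*=G-G_t$, so the optimality condition for the projection gives
\[
\|A-A^*\|_F^2\le\langle\hat G-G,\ A-A^*\rangle\le2C_0\rho_t\eps .
\]
Let $T=G_t+A$. Let $\Pi$ project onto the top $r$ left singular vectors of the $d\times d^{\ell-1}$ flattening of $T$, and set $G_{t+1}=\Pi^{\otimes\ell}T$. The flattening of $G$ has rank at most $r$, so applying $\Pi$ in one mode changes $T$ by at most $\|T-G\|_F$. By symmetry and telescoping, $\|G_{t+1}-T\|_F\le\ell\|T-G\|_F$. We may therefore take
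\[
\rho_{t+1}=(\ell+1)\sqrt{2C_0\eps\rho_t}.
\]
Each round replaces the ratio of $\rho_t$ to $2(\ell+1)^2C_0\eps$ by its square root. After $O(\log\log(3+1/\eps))$ rounds, $\rho_t=O(C_0\eps)$. Solving the programs to inverse-polynomial accuracy changes only the constants.
\end{proof}

Lemmas~\ref{lem:weak} and~\ref{lem:round}, applied for $\ell=1,\dots,k$, prove Theorem~\ref{thm:alg}. \qed

\begin{thebibliography}{DDKLP25}\small
\bibitem[AVYZ09]{AVYZ09} F. Alqallaf, S. Van Aelst, V. Yohai and R. Zamar. Propagation of outliers in multivariate data. \emph{Annals of Statistics}, 2009.
\bibitem[BJT03]{BJT03} N. Bshouty, J. Jackson and C. Tamon. Uniform-distribution attribute noise learnability. \emph{Information and Computation}, 2003.
\bibitem[BRY14]{BRY14} P. Berman, S. Raskhodnikova and G. Yaroslavtsev. $L_p$-testing. \emph{STOC}, 2014.
\bibitem[CKK26]{CKK26} C. Caramanis, A. Kalavasis and A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050, 2026.
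\bibitem[CT80]{CT80} M. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the AMS}, 1980.
\bibitem[DDKLP25]{DDKLP25} I. Diakonikolas, J. Diakonikolas, D. Kane, J. C. H. Lee and T. Pittas. Linear regression under missing or corrupted coordinates. arXiv:2509.19242, 2025.
\bibitem[DKS18]{DKS18} I. Diakonikolas, D. Kane and A. Stewart. Learning geometric concepts with nasty noise. \emph{STOC}, 2018.
\bibitem[DL88]{DL88} D. Donoho and R. Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, 1988.
\bibitem[Fer24]{Fer24} R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: a dynamical approach. arXiv:2404.17882, 2024.
\bibitem[HL18]{HL18} S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
\bibitem[HRR26]{HRR26} M. Hubert, J. Raymaekers and P. Rousseeuw. Cellwise outliers. arXiv:2604.14182, 2026.
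\bibitem[JR13]{JR13} M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. \emph{SIAM Journal on Computing}, 2013.
\bibitem[Kan11]{Kan11} D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Computational Complexity}, 2011.
\bibitem[KOS08]{KOS08} A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.
\bibitem[KSS18]{KSS18} P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem[KSTV25]{KSTV25} A. Klivans, K. Stavropoulos, K. Tian and A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.
\bibitem[LPRT21]{LPRT21} Z. Liu, J. Park, T. Rekatsinas and C. Tzamos. On robust mean estimation under coordinate-level corruption. \emph{ICML}, 2021.
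\bibitem[LT18]{LT18} P.-L. Loh and X. L. Tan. High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. \emph{Electronic Journal of Statistics}, 2018.
\bibitem[Mar86]{Mar86} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 1986.
\bibitem[OD14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Pey18]{Pey18} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: COCV}, 2018.
\bibitem[VPHK26]{VPHK26} K. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
\bibitem[ZJS22]{ZJS22} B. Zhu, J. Jiao and J. Steinhardt. Generalized resilience and robust statistics. \emph{Annals of Statistics}, 2022.
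\end{thebibliography}

\appendix
\section{Omitted Details from Section 1}

\subsection{Related Work}\label{app:related}

\paragraph{Comparison with \cite{DDKLP25} and \cite{LPRT21}} These works treat linear regression and mean estimation, respectively. We take from them the corruption model and the reduction from couplings to lower bounds. We also use Fact~\ref{fact:source}; in particular, the lower bound in Theorem~\ref{thm:rates}(a) is due to \cite{DDKLP25}. That paper transfers its lower bounds to generalized linear models but gives no upper bounds for them. Its upper bounds for linear regression are all efficient, and it also treats the range $\eta<1/d$, which Theorem~\ref{thm:rates} does not.

\paragraph{Robust learning} Learning through robustly estimated Chow parameters is the approach of \cite{DKS18}, and \cite{KSTV25} extends filtering to classes with low-degree approximations. These methods assume that a substantial fraction of the examples is entirely clean. Fourier analysis has also been used to study learning under \emph{random} attribute noise \cite{BJT03}, where the noise does not depend on the example.

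\paragraph{Cellwise outliers and missing data} Cellwise contamination was formalized in \cite{AVYZ09}; see \cite{HRR26} for a survey and \cite{LT18} for entrywise guarantees in covariance and precision estimation. The recent papers \cite{VPHK26,CKK26} study means and linear regression under realizable contamination, in which only a fraction of the examples is subject to data-dependent missingness.

\paragraph{Sources of the techniques} Minimum-distance estimators and moduli of continuity are classical in robust statistics \cite{DL88}, and \cite{ZJS22} develops them for Wasserstein perturbations. Marton's inequality \cite{Mar86} shows that a law with bounded density relative to a product measure is within $O(\sqrt d)$ expected coordinate changes of that measure. Lemma~\ref{lem:rotate} adds control of each coordinate and a gain that grows with the degree. The appearance of $\|\cdot\|_{-1}$ parallels the known comparison between Euclidean transport and negative Sobolev norms \cite{Pey18}.

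\subsection{Open Problems}

The main question we leave open is whether the error in Theorem~\ref{thm:chow} can be approached in time $\mathrm{poly}(d^k/\alpha)$ for arbitrary labels. Our surrogates are defined by a projection in a space of exponential dimension, and the algorithm of Theorem~\ref{thm:alg} loses a factor $r^{k/2}$. It is also possible that erasures and replacements have different computational costs, even though they allow the same classes to be learned.

A second question concerns other covariate distributions. The proof of Lemma~\ref{lem:estimate} uses only independence and hypercontractivity, so it also applies to the uniform distribution on $\{\pm1\}^d$. Lemma~\ref{lem:rotate} depends on rotation invariance, and we do not know the analogue of Corollary~\ref{cor:char} for the cube or for correlated covariates.

\end{document}
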